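# Fusions without Propositional Closure: A Classification of the Shared Connectives That Admit Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical transfer results for fusions of description logics assume that the components share all Boolean connectives. We determine what can take the place of these connectives. Logics are treated as equational theories with arbitrary constructors that conservatively extend a shared *base*, which is a decidable equational theory in a finite signature. A reasoning problem *transfers* if, for every fusion, it is Turing reducible to the same problem for the components.

We show that reasoning with TBoxes transfers over exactly three kinds of bases, called Boolean, linear, and free. Reasoning without TBoxes, i.e., the word problem, transfers over exactly their finite products. Whenever transfer fails over a locally finite base, there are two decidable logics with an undecidable fusion. In particular, exactly eleven clones of two-valued connectives admit transfer, and the only one containing conjunction is the clone of all connectives.

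## 1. Introduction

The fusion of two description logics (DLs) offers the constructors of both, applied to disjoint sets of roles. The components still have something in common, namely their propositional connectives. Baader, Lutz, Sturm, and Wolter (2002) proved that decidability transfers to the fusion for a large class of DLs, with and without TBoxes. Their reduction passes Boolean combinations of subconcepts between the components, and DLs lacking some Boolean connective head their list of cases not covered. This exception has since grown in importance. The logic $\mathcal{EL}$ has only conjunction and top (Baader, Brandt, & Lutz, 2005), and many-valued DLs have different connectives altogether.

To see what can go wrong, suppose that the components share $\sqcap$, $\sqcup$, set difference, and $\bot$, so that only $\top$ is missing. Let the first component add $\top$. Let the second have constructors $f,g$ with
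$$f(x)\sqcap x=\bot,\qquad g(f(x),y)=y,\qquad g(\bot,y)=\bot .$$
These axioms have a model on the finite sets of natural numbers, in which $f(x)$ is a singleton disjoint from $x$. Thus neither component proves a new identity about the shared connectives. In the fusion, however, $f(\top)=\bot$, and all concepts become equal. We will see that such interactions can also cause undecidability.

Which shared connectives rule this out? Sufficient conditions have been studied since Pigozzi (1974) settled the case in which nothing is shared. This paper gives the full list, for logics with arbitrary constructors over a decidable base of finite signature, with transfer understood as Turing reducibility.

(i) Reasoning with TBoxes transfers iff the base is Boolean, linear, or free. The prototypes are Boolean algebras, vector spaces over a finite field, and sets (Theorem 5).

(ii) Reasoning without TBoxes transfers iff the base is a finite product of such bases (Theorem 5).

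(iii) For locally finite bases, which include all finite-valued ones, every failure is witnessed by decidable components with an undecidable fusion (Theorem 5).

(iv) For two-valued connectives that include conjunction, propositional closure is necessary, even for finitely axiomatized components (Theorem 18).

## 2. Logics and their fusions

We use the algebraic form of the fusion, as in Wolter (1998), and do not consider ABoxes. For universal algebra, see Burris and Sankappanavar (1981). Algebras are nonempty. Letters such as $x,y,a$ may denote tuples, and $x_1$ is the first entry of $x$.

**Definition 1 (Bases and logics).** A *base* is a nontrivial variety $\mathcal V$ of finite signature $\Sigma_0$ whose identities are decidable. A *logic* over $\mathcal V$ is an equational theory, in a computable signature containing $\Sigma_0$, whose $\Sigma_0$-identities are exactly those of $\mathcal V$.

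Terms correspond to concept descriptions, variables to concept names, and symbols outside $\Sigma_0$ to constructors such as $\exists R$. For example, the identities valid in an abstract description system with at least one model form a logic over Boolean algebras. Given conjunction, $C\sqsubseteq D$ is the equation $C\sqcap D=C$, and a TBox is a finite set of equations.

**Definition 2 (Fusion and transfer).** Let $E_1,E_2$ be logics over $\mathcal V$ whose signatures meet in $\Sigma_0$. Their *fusion* $E_1\otimes E_2$ is the equational theory generated by $E_1\cup E_2$.

- The *word problem* $W(E)$ asks whether an equation $s=t$ holds in all models of $E$.
- The *relativized word problem* $R(E)$ asks this for an implication $\Gamma\to s=t$, where $\Gamma$ is a finite set of equations.

The problem $P\in\{W,R\}$ *transfers* over $\mathcal V$ iff $P(E_1\otimes E_2)$ is Turing reducible to $P(E_1)\oplus P(E_2)$ for all such $E_1,E_2$.

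We fix a base $\mathcal V$. Its free algebras on $n$ and on countably many generators are $F(n)$ and $G$. A *generator* is an algebra that generates $\mathcal V$. Extensions of $\Sigma_0$-algebras are always taken in $\mathcal V$. The base is *locally finite* iff every $F(n)$ is finite. In that case the $F(n)$ are computable, and implications between $\Sigma_0$-equations are decidable.

## 3. The classification

The *discriminator* on a set maps $(x,y,z)$ to $z$ if $x=y$, and to $x$ otherwise.

**Definition 3 (Three kinds of bases).** A base is

- *Boolean* iff it is generated by finitely many finite nontrivial algebras that have no proper subalgebras and on which one common term defines the discriminator;
- *linear* iff it is generated by an algebra on a finite nonzero module over a finite simple ring $\Lambda$, whose operations are $\Lambda$-affine, and whose term operations include $x-y+z$ and all $\lambda x+(1-\lambda)y$ with $\lambda\in\Lambda$;
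- *free* iff it is generated by an algebra on $X^m$, with $X$ finite and $|X|\ge2$, whose term operations of positive arity are exactly the maps in which each output coordinate is an input coordinate or an element of a fixed set $X_0\subseteq X$.

The free bases are the matrix powers of varieties of sets with constants. Up to isomorphism, their members are the $Y^m$, for sets $Y$ with interpreted constants, and their homomorphisms are induced by maps preserving the constants (Taylor, 1975).

**Definition 4 (Product).** A base is the *product* of its subvarieties $\mathcal V_1,\dots,\mathcal V_r$ iff it is their join and there is a term $\delta$ such that $\mathcal V_j$ satisfies $\delta(y_1,\dots,y_r)=y_j$ for each $j$.

Every member is then a direct product of members of the $\mathcal V_j$, and subalgebras, homomorphisms, and free algebras decompose accordingly (Grätzer, Lakser, & Płonka, 1969).

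**Theorem 5.** *Let $\mathcal V$ be a base.*

1. *The relativized word problem transfers over $\mathcal V$ iff $\mathcal V$ is Boolean, linear, or free.*
2. *The word problem transfers over $\mathcal V$ iff $\mathcal V$ is a product of finitely many Boolean, linear, and free bases.*
3. *If $\mathcal V$ is locally finite and one of the two problems does not transfer, then it is decidable for two logics over $\mathcal V$ and undecidable for their fusion.*

For instance, over abelian groups of exponent 2 both problems transfer. For exponent 6 only the word problem does, and for exponent 4 neither does.

The proof passes through a form of the Nullstellensatz. A *system* over an algebra $C$ is a finite set of equations and inequations with parameters from $C$.

**Definition 6 (Closed algebras).** An algebra $C\in\mathcal V$ is *existentially closed* iff every system over $C$ that is solvable in an extension of $C$ is solvable in $C$. It is *closed* iff this holds for systems with at most one inequation. We consider two conditions:

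- **(R)** $\mathcal V$ is locally finite, and every nontrivial member is closed.
- **(W)** $\mathcal V$ is locally finite, every generator is closed, and $G$ is existentially closed.

If $A$ is closed and $B$ is a finite extension of $A$, then the retractions $B\to A$ separate the points of $B$. To see this, apply the definition to the operation tables of $B$ and one inequation.

**Theorem 7.** *A base satisfies (R) iff it is Boolean, linear, or free. It satisfies (W) iff it is a finite product of such bases.*

This purely algebraic theorem is proved in the appendix. The next section shows that (R) and (W) characterize transfer.

## 4. Transfer results and counterexamples

### 4.1 The relativized word problem

**Theorem 8.** *If $\mathcal V$ satisfies (R), then the relativized word problem transfers.*

**Proof.** By naming subterms, we may assume that the input is $\Gamma_1\cup\Gamma_2\to x_1=x_2$, with $\Gamma_i$ in the signature of $E_i$. Let $x$ list all its variables. Up to equivalence in $\mathcal V$, there are finitely many $\Sigma_0$-equations in $x$. Using the oracles, compute the least set $\theta$ of them that contains, for $i=1,2$, all those following in $E_i$ from $\Gamma_i\cup\theta$. Accept iff $\theta$ contains $x_1=x_2$. This is sound.

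Suppose the procedure rejects. Let $A_i$ be the model of $E_i$ presented by $x$ and $\Gamma_i\cup\theta$. In $A_1$ and $A_2$, the tuple $x$ generates the same nontrivial $\Sigma_0$-algebra $A$. Let $A_i'$ consist of the sequences in $A_i^{\mathbb N}$ whose period is a power of two. This is a countable model of $E_i$, which contains $A_i$ as the constant sequences. It suffices to find a $\Sigma_0$-isomorphism $A_1'\to A_2'$ fixing $A$, since transporting operations along it gives a countermodel in the fusion.

We use back and forth. Let $A\le P\le P'\le A_1'$ be finite $\Sigma_0$-algebras, and let $h:P\to A_2'$ be an embedding whose values have period $2^k$. Since $P$ is closed, there are retractions $r_0,\dots,r_{2^m-1}:P'\to P$ that separate points. Put
$$h'(b)(j)=h(r_l(b))(j),\qquad\text{where } l=\lfloor j/2^k\rfloor \bmod 2^m .$$
Then $h'$ embeds $P'$ and extends $h$. The other direction is symmetric. ∎

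### 4.2 The word problem

Without TBoxes, information must pass between the components by substitution. The following lemma supplies the substitutions. A *polynomial* is a term with parameters.

**Lemma 9.** *Let $\mathcal V$ be locally finite, and let every generator be closed.*

(a) *$F(2)$ is a generator.*

(b) *Assume (W), and let $A\le B$ be finite generators. One can compute polynomials $s_b(z)$, for $b\in B$, with parameters from $A$ such that*

- (S1) *for every extension $C$ of $A$ and every tuple $c$ in $C$, the map $b\mapsto s_b(c)$ is a homomorphism $B\to C$ fixing $A$;*
- (S2) *there is a tuple $b'$ in $B$ with $s_b(b')=b$ for all $b\in B$.*

**Proof.** (a) Let $u\ne v$ in $F(n)$, and let $A$ be the subalgebra they generate. The diagonal map $F(n)\to F(n)\times G$ sends $A$ into the generator $A\times G$. By closedness, some homomorphism $F(n)\to A\times G$ agrees with it on $A$. Its first coordinate separates $u$ and $v$. Hence the identity $u=v$ fails in a quotient of $F(2)$.

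(b) Some power of $A$ contains copies of both $G$ and $A$. Since $G$ is existentially closed, we may therefore assume $A\le F(x)\le G$, where $F(x)$ is generated by a finite tuple $x$ of free generators. Since $A$ is closed and $G$ retracts onto $F(x)$, there are retractions $\pi:G\to A$ and $r:B\to A$.

Embed $G$ and $B$ in $G\times B$ by $g\mapsto(g,\pi g)$ and $b\mapsto(rb,b)$. These embeddings agree on $A$. Let $P$ be the finite subalgebra generated by the copies of $F(x)$ and $B$. Existential closedness yields an embedding $j:P\to F(x,z)$ fixing $F(x)$. Since $P$ is closed, $j$ has a left inverse $q$.

Write $j(b)=t_b(x,z)$, and put $s_b(z)=t_b(\pi x,z)$. The map in (S1) is $j$ followed by the homomorphism $x\mapsto\pi x$, $z\mapsto c$, so (S1) holds. Applying $q$ and then the second projection to $j(b)=t_b(x,z)$ gives (S2). Both properties are decidable, so the $s_b$ can be found by search. ∎

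**Theorem 10.** *If $\mathcal V$ satisfies (W), then the word problem transfers.*

**Proof.** Let $F_1,F_2,F$ be the countably generated free algebras of $E_1$, $E_2$, and $E_1\otimes E_2$.

First consider finite $\Sigma_0$-subalgebras $A\le B$ of $F_1$ that are generators, and an embedding $h:A\to F_2$. Identify $A$ with $h(A)$. Take free generators $z$ of $F_2$ that do not occur in the terms representing $h(A)$, and put $h'(b)=s_b(z)$. By (S1), this is a homomorphism extending $h$. For every retraction $r:B\to A$, substituting $r(b')$ for $z$ sends $h'(b)$ to $r(b)$, by (S2). Thus $h'$ is injective. We call this the *extension step*. It works equally from $F_2$ to $F_1$.

Given $s=t$, we process its subterms from the bottom up. We maintain finite $\Sigma_0$-subalgebras $A_i\le F_i$, an isomorphism $h:A_1\to A_2$, and a pair of representatives, matched by $h$, for each processed subterm. Initially both $A_i$ are generated by the variables of the input, of which we may assume there are at least two.

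For a subterm with top symbol in $E_1$, apply this symbol to the representatives of the arguments in $F_1$. Compute with the oracle the $\Sigma_0$-algebra $B$ generated by $A_1$ and the result, and perform the extension step. Symbols of $E_2$ are treated symmetrically. Accept iff $s$ and $t$ receive the same representatives.

For soundness, we keep $E_i$-homomorphisms $\tau_i:F_i\to F$ that send representatives to their subterms and satisfy $\tau_1=\tau_2h$ on $A_1$. In an extension step, redefine $\tau_2(z):=\tau_1(b')$. By (S2), this preserves the invariant.

For completeness, repeated extension steps in both directions extend the final $h$ to a $\Sigma_0$-isomorphism $F_1\to F_2$. This makes $F_1$ a model of the fusion in which every subterm evaluates to its representative. ∎

### 4.3 Counterexamples

Fix a decidable relation $T$ such that $K=\{n\mid\exists m\,T(n,m)\}$ is undecidable. We need two standard ways of expressing implications by identities. The *switch* $\mathit{sw}(x,y,u,v)$ has value $u$ if $x=y$, and $v$ otherwise.

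**Lemma 11.** (a) *Let $\mathcal M$ be a class of algebras with a symbol for the switch. An implication holds in all models of the equational theory of $\mathcal M$ iff it holds in $\mathcal M$.*

(b) *Consider a rule $s(y)=t(y)\to u(y)=v(y)$, where $s,t$ are tuples of terms and $y$ lists all variables. For a new symbol $g$, the algebras satisfying the rule are exactly the reducts of the models of*
$$g(y,s(y),t(y))=u(y),\qquad g(y,w,w)=v(y).$$

**Proof.** (a) In $\mathcal M$, the implication $s=t\to u=v$ is equivalent to the identity $\mathit{sw}(s,t,u,v)=v$. It follows from this identity and $\mathit{sw}(x,x,u,v)=u$. For several premises, nest the switch. (b) The values prescribed for $g$ are consistent precisely when the rule holds. ∎

#### 4.3.1 Bases that are not locally finite

**Proposition 12.** *If $\mathcal V$ is not locally finite, there are logics such that $W(E_1\otimes E_2)$ is not Turing reducible to $R(E_1)\oplus R(E_2)$.*

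**Proof.** Let $a$ be a nonempty finite tuple of free generators that generates an infinite subalgebra $A$ of $G$. Let $G^*$ be an $\aleph_1$-saturated elementary extension of $(G,\mathit{sw})$. For a sequence $c=(c_n)$ in $G^*$, let $\mathrm{Th}(c)$ be the first-order theory of $(G^*,a,c)$, and let $E_1$ be its equational theory. By Lemma 11, $\mathrm{Th}(c)$ computes $R(E_1)$.

Let $E_2$ extend $\mathcal V$ by $p(x,t(x))=x_1$ for all $\Sigma_0$-terms $t$. This is a logic, since $p$ can be a projection. The fusion proves $p(a,c_n)=a_1$ iff $c_n\in A$. For "only if", interpret $p$ on $G^*$ so that $p(x,y)=x_1$ exactly when $y$ lies in the $\Sigma_0$-subalgebra generated by $x$.

It remains to choose $c$ so that no machine with oracle $\mathrm{Th}(c)\oplus R(E_2)$ decides $\{n\mid c_n\in A\}$. We defeat the machines in turn. Suppose $c_0,\dots,c_{n-1}$ are fixed. Take a nonprincipal ultrafilter on $A$, and let $d$ satisfy every formula over $a,c_0,\dots,c_{n-1}$ that holds for almost all elements of $A$. Then $d\notin A$.

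If the current machine rejects $n$ for no continuation with $c_n=d$, put $c_n=d$. Otherwise, take a rejecting computation. Its oracle answers amount to a sentence $\xi(c_0,\dots,c_l)$ with $l\ge n$. Quantifying $c_{n+1},\dots,c_l$ existentially gives a formula true of $d$, and hence of some element of $A$. Take this element as $c_n$, and witnesses as $c_{n+1},\dots,c_l$. In both cases the machine fails on $n$. ∎

#### 4.3.2 Free algebras that are not existentially closed

The results of this subsection do not assume local finiteness.

**Proposition 13.** *Let $E$ be a logic with decidable word problem. Suppose a system over $G$ is solvable in the countably generated free $E$-algebra but not in $G$. Then there is a logic $E'$ such that $W(E')$ is decidable and $W(E\otimes E')$ is not.*

**Proof.** Write the system as equations $\psi(x,y)$ and inequations $u_j(x,y)\ne v_j(x,y)$, where the parameters $x$ form a nonempty tuple of free generators. The logic $E'$ has constants $a$, symbols $p_n$, and the rules

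1. $u_j(a,y)=v_j(a,y)\to p_n(y)=a_1$, for all $n$ and $j$;
2. $\psi(a,y)\to p_n(y)=a_1$, once for each pair $(n,m)\in T$.

Each rule is replaced by identities as in Lemma 11(b), with its own symbol $g$. On $G$, with $a=x$, the rules (2) follow from the rules (1), because the system has no solution there.

To decide an equation in $E'$, evaluate its subterms in $G$ from the bottom up. Send $a$ to $x$ and the variables to other free generators.

- Give $p_n(c)$ the value $x_1$ if a rule (1) applies to $c$.
- Give $g(c,w,w')$ the value $x_1$ if $w=w'$. Otherwise, if $w,w'$ are the two sides of the premise of its rule at $c$, evaluate the corresponding $p_n(c)$ and use that value.
- In all other cases, give a new symbol a fresh free generator as its value, the same one whenever the symbol recurs with the same arguments.

Replacing each fresh generator by the term it abbreviates shows that terms with equal values are equal in $E'$. Conversely, the chosen values extend to a model of $E'$ on $G$. Indeed, setting $p_n$ to $x_1$ elsewhere satisfies (1), hence (2), and the symbols $g$ can then be completed. Thus $E'$ is a logic with decidable word problem.

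Let the $E$-terms $b(x,z)$ solve the system. If $n\in K$, the fusion proves $p_n(b(a,z))=a_1$. If $n\notin K$, take the free $E$-algebra with $a=x$. Give $p_n(b)$ a value other than $x_1$, and let all other values of the symbols $p$ be $x_1$. All rules hold, so this expands to a countermodel in the fusion. ∎

**Corollary 14.** *Suppose a system over $G$ is unsolvable in $G$, but its equations have solutions $b^1,b^2$ in $G$ such that each inequation holds for one of them. Then two logics with decidable word problems have a fusion with undecidable word problem.*

**Proof.** Let $E$ be the equational theory of $G^2$ with the operation $\delta((x_1,x_2),(y_1,y_2))=(x_1,y_2)$. Every term splits into two $\Sigma_0$-terms, so $W(E)$ is decidable. The tuple $\delta(b^1,b^2)$ solves the system in the free $E$-algebra. Apply Proposition 13. ∎

#### 4.3.3 Algebras that are not closed

**Proposition 15.** *Let $\mathcal V$ be locally finite, and let $C\in\mathcal V$ be nontrivial and not closed. Then the relativized word problem is decidable for two logics and undecidable for their fusion. If $C$ is a generator, there is also such a pair for the word problem.*

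**Proof.** Let the equations $\psi(a,y)$, possibly with $u(a,y)\ne v(a,y)$, be solvable in an extension $D$ of $C$ but not in $C$. We may assume that $a$ is nonempty.

In each case below, $E_i$ is the equational theory of a class $\mathcal M_i$. This class consists of all expansions of members of $\mathcal V$ by a switch of its own and by further symbols subject to stated conditions. The algebra $G$ has such an expansion, so $E_i$ is a logic.

Decidability of $R(E_i)$ always follows from Lemma 11(a) by *shrinking*. Given a countermodel in $\mathcal M_i$, take the $\Sigma_0$-subalgebra generated by the values of all subterms and by the additional elements listed below. Tuples of new symbols are evaluated as a whole. Keep the values used in this evaluation, and replace all others by the listed defaults. The result is a countermodel in $\mathcal M_i$ of computably bounded size. The defaults also show that only the conditions on finitely many symbols need to be checked when searching for it.

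*Case 1: $\psi(a,y)$ has no solution in $C$.*

The class $\mathcal M_1$ has constants $e_n,e_n'$ and tuples of constants $c_n,d_{n,m}$. We require:

> If $e_n=e_n'$, then $\psi(c_n,y)$ has a solution, and $d_{n,m}$ is one whenever $T(n,m)$.

When shrinking, add $c_n,e_n,e_n'$ for each index $n$ that occurs. If $e_n=e_n'$, add also a solution, which is the default for $d_{n,m}$. For the other indices, the default is $e_n\ne e_n'$.

The class $\mathcal M_2$ has a symbol $p$ satisfying $\psi(x,y)\to p(x)=x_1$, with default $p(x)=x_1$.

For $n\in K$, the fusion proves
$$e_n=e_n'\ \to\ p(c_n)=(c_n)_1 .$$
For $n\notin K$, expand $D$ to a member of $\mathcal M_1$ with $c_n=a$, $e_n=e_n'$, and all constants in $C$. Then the subalgebra $C$ satisfies $E_1$. It also expands to a member of $\mathcal M_2$ with $p(a)\ne a_1$. Hence the implication fails in the fusion.

Now let $C$ be a generator. Suppose first that $\psi(x,y)$, with both $x$ and $y$ as unknowns, is solvable in $G$. It is then solvable in every member of $\mathcal V$. We can therefore require $e_n=e_n'$ for all $n$, and use such a solution as the default for the other indices. The argument now applies to the word problem.

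If $\psi(x,y)$ is not solvable in $G$, let $E$ extend $\mathcal V$ by constants satisfying $\psi$. This is a logic because $D$ is a generator, and $W(E)$ is decidable by local finiteness. Apply Proposition 13.

*Case 2: $\psi(a,y)$ has a solution in $C$.*

Lengthen $a$ so that this solution is $r(a)$, where $r(x)$ is a subtuple of $x$. Call $y$ *separating* for $x$ iff $\psi(x,y)$ and $u(x,y)\ne v(x,y)$.

The class $\mathcal M_1$ has constants $a,e,e'$. We require:

> If $e=e'$, then $\psi(a,r(a))$ holds and no tuple is separating for $a$.

This class is closed under subalgebras, so shrinking only requires adding the constants.

The class $\mathcal M_2$ has symbols $p_n$ and tuples of symbols $h_{n,m}$. We require, for all $x$:

> If $\psi(x,r(x))$, then $\psi(x,h_{n,m}(x))$. If $p_n(x)\ne x_1$, then some tuple is separating for $x$, and $h_{n,m}(x)$ is one whenever $T(n,m)$.

When shrinking, add a separating tuple for each retained value $p_n(x)\ne x_1$. It is the default for $h_{n,m}(x)$. The remaining defaults are $p_n(x)=x_1$ and $h_{n,m}(x)=r(x)$.

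If $T(n,m)$, then by Lemma 11(a) every model of $E_2$ satisfies
$$u(x,h_{n,m}(x))=v(x,h_{n,m}(x))\ \to\ p_n(x)=x_1 .$$
In a model of the fusion with $e=e'$, we have $\psi(a,h_{n,m}(a))$, and $E_1$ makes the premise true at $a$. Thus the fusion proves $e=e'\to p_n(a)=a_1$ for $n\in K$.

For $n\notin K$, expand $D$ by a value $p_n(a)\in C\setminus\{a_1\}$, giving all other $p$ the value $x_1$ and all $h$ the value $r(x)$. This is a member of $\mathcal M_2$, and so its subalgebra $C$ satisfies $E_2$. Since $C$ also expands to a member of $\mathcal M_1$ with $e=e'$, the implication fails.

If $C$ is a generator, we can require $e=e'$ throughout $\mathcal M_1$. Then $E_1$ is still a logic, and the word problem of the fusion is undecidable. ∎

### 4.4 Proof of Theorem 5

If (R) or (W) holds, the corresponding problem transfers by Theorem 8 or 10. If $\mathcal V$ is not locally finite, neither transfers, by Proposition 12.

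Let $\mathcal V$ be locally finite. Proposition 15 gives decidable components with an undecidable fusion if (R) fails, and also if (W) fails because some generator is not closed. Otherwise, a failure of (W) means that $G$ is closed but not existentially closed. Take a system witnessing this with as few inequations as possible. It has at least two. Omitting the first or the second gives solutions $b^1,b^2$ in $G$, and Corollary 14 applies.

Thus (R) and (W) characterize transfer, and Theorem 7 completes the proof. ∎

## 5. Fusions of description logics

Practically all DLs have conjunction, which leaves only one of the three kinds. A finite algebra is *primal* iff every operation of positive arity on it is a term operation.

**Corollary 16.** *Suppose some term defines a semilattice operation in $\mathcal V$. Then each of the two problems transfers iff $\mathcal V$ is generated by finitely many primal algebras with a common discriminator term.*

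**Proof.** Linear and free bases have no semilattice term, and a product of Boolean bases is Boolean. Let $S$ be one of the algebras generating a Boolean base. Each automorphism of $S$ fixes the least element, so its fixed points form a subalgebra, which must be $S$. A finite algebra with a discriminator term, no proper subalgebras, and no nontrivial automorphisms is primal (Burris & Sankappanavar, 1981, Section IV.10). Conversely, primal algebras have no proper subalgebras. ∎

For example, decidability fails to transfer over semilattices, distributive lattices, De Morgan algebras, and the $n$-valued Łukasiewicz connectives for $n\ge3$. In the last case, sharing all truth constants restores transfer.

**Corollary 17.** *Let $\mathcal V$ be generated by $\{0,1\}$ with finitely many connectives. Both problems transfer if these generate*

- *one of the four clones consisting of projections and constants,*
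- *one of the five clones of affine functions containing $x\oplus y\oplus z$,*
- *the clone of self-dual functions, or*
- *the clone of all functions.*

*In every other case, each problem is undecidable for some fusion of logics in which it is decidable.*

**Proof.** A two-element algebra is directly indecomposable, so a product decomposition of $\mathcal V$ has only one factor. The free and linear cases give the first two items. In the Boolean case, the clone contains the discriminator and preserves neither 0 nor 1. By Post (1941), this gives the last two items. ∎

The counterexamples in Section 4.3 use infinitely many constructors, as abstract description systems may. For the two-valued bases with conjunction, this can be avoided. The proof is in the appendix.

**Theorem 18.** *Let $\mathcal V$ be generated by $\{0,1\}$ with finitely many connectives that define conjunction but are not functionally complete. There is a finitely axiomatized logic $E$ over $\mathcal V$ such that $R(E)$ is decidable, while the fusion of $E$ with the theory of Boolean algebras has an undecidable word problem.*

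Corollary 14 also gives decidable counterexamples for the word problem over familiar bases that are not locally finite. Suppose the components share $\mathcal{ALC}$ with one role $R$, and consider
$$y\sqsubseteq\forall R.y,\qquad \neg y\sqsubseteq\forall R.\neg y,\qquad y\ne\bot,\qquad y\ne\top .$$
The equations are solved by $\top$ and by $\bot$. No concept solves the whole system, because instances of $y$ and of $\neg y$ can be given a common $R$-predecessor.

## 6. Conclusion

The closest related work is that of Baader, Ghilardi, and Tinelli (2006), who obtained transfer of the word problem for all classical modal logics. The substitution procedure in Theorem 10 is essentially theirs. Their general conditions are that the base be effectively locally finite and *Gaussian*: a finite set of equations in an unknown $y$ is effectively equivalent to equations without $y$ together with a formula $\exists z\,(y=s(x,z))$.

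For logics in the sense of Definition 1, these two conditions alone do not suffice. The base of our introductory example is Gaussian. Indeed, if $w$ is the join of the parameters, the equations split into Boolean equations for $y\sqcap w$ below $w$ and possibly the equation $y\setminus w=\bot$. Nevertheless, Theorem 18 applies to this base. Their results on modal logics are not affected.

The exchange of equations in Theorem 8 follows Nelson and Oppen (1979) and Ghilardi (2004). Hiding a halting time in infinitely many symbols is an idea of Bonacina et al. (2006). Przybocki, Toledo, and Zohar (2026) give exact conditions for combining first-order theories with disjoint signatures. On the algebraic side, Theorem 7 resembles the decomposition theorem of McKenzie and Valeriote (1989) and the classification of Kearnes, Kiss, and Szendrei (2018), which concern different properties.

Theorem 5 describes what the base alone can guarantee. Over all other bases, a transfer theorem must restrict the components, as is done by Baader and Tinelli (2002) for shared constructors and by Kontchakov, Shkatov, and Wolter (2026) for a shared S5 modality. We have not determined how the classification changes when constructors must be unary and monotone. We also do not know whether decidable counterexamples for the word problem exist over every base that is not locally finite.

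## Appendix A. Proofs

Sections A.1–A.3 prove Theorem 7, and Section A.4 proves Theorem 18.

### A.1 The listed bases satisfy (R) and (W)

All these bases are generated by a finite algebra and hence locally finite. For each of the three kinds, we verify the following for finite nontrivial $A\le B$:

(i) the retractions $B\to A$ separate points;

(ii) if $A=F(n)$, then $B$ embeds in $G$ over $A$.

*Free bases.* Both claims reduce to the evident claims for sets.

*Linear bases.* Choose a zero in $A$. Then $A$ and its extensions are $\Lambda$-modules, and module homomorphisms fixing $A$ are algebra homomorphisms. Since $\Lambda$ is finite and simple, $B=A\oplus N$ for some $N$, the linear maps $N\to A$ separate points, and $N$ embeds in some $\Lambda^l$. This gives (i), and also (ii) because $F(n+l)=F(n)\oplus\Lambda^l$.

*Boolean bases.* Finite members are direct products of the generating algebras, and their congruences are projection kernels (Burris & Sankappanavar, 1981, Section IV.9). Write $A=\prod_iS_i$. Each projection of $B$ onto a simple factor is surjective on $A$, so it restricts to a projection of $A$ followed by an isomorphism. Hence $B\cong\prod_iS_i^{n_i}$, with $A$ embedded diagonally. This gives (i). For $A=F(n)$ and $B=F(n+l)$, we have $n_i=|S_i|^l$, which gives (ii).

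A system solvable in an extension of $C$ is solvable in a finite extension $B$ of any finite $A\le C$ containing the parameters. Thus (i) yields (R). In a product of bases, every generator has a nontrivial component in each factor, and we may choose $A$ likewise. Applying (i) and (ii) componentwise yields (W).

### A.2 Polynomials of finite algebras

Now assume (R) or (W). Call a finite algebra *good* iff it is nontrivial, in the case of (R), or a generator, in the case of (W). Good algebras are closed, and their finite extensions are good. For good $A$, this has the following consequence:

> $(*)$ Every subalgebra of $A^n$ containing the diagonal is a retract of $A^n$. The coordinates of a retraction commute with all polynomials of $A$.

**Lemma 19.** *Let $A$ be good, and let $p:A\to A^n$ be given by polynomials. There is an $n$-ary polynomial $s$ with $psp=p$.*

**Proof.** Put $Z=p(A)$, and choose $\sigma\in A^Z$ with $p\sigma=\mathrm{id}_Z$. Let $\rho$ retract $A^Z$ onto the subalgebra of restricted polynomials, and put $s=\rho(\sigma)$. Each $p_i\sigma$ is a projection and is therefore fixed by $\rho$. Hence $p_is=\rho(p_i\sigma)=p_i\sigma$. ∎

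A *polynomial retract* of $A$ is the range of a unary polynomial $e$ with $ee=e$. A *cell* is a polynomial retract $U$ with $|U|\ge2$ on which every polynomial map $U\to U$ is constant or a permutation. We call $A$

- *retractive* iff every nonempty solution set of polynomial equations in one unknown is a polynomial retract;
- *separated* iff the unary polynomials with range in a cell separate its points;
- *standard* iff $A\cong\prod_jA_j$, where the polynomials of $A$ are all coordinatewise combinations of polynomials of the $A_j$, and each $A_j$ is nontrivial and has one of three forms:
  - **(B)** all operations are polynomials;
  - **(L)** the polynomials are the affine maps of a module over a finite simple ring;
  - **(F)** $A_j=X^m$, and the polynomials are the maps in which each output coordinate is a constant or an input coordinate.

We will show that every good algebra is standard.

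**Lemma 20.** *Finite standard algebras are retractive, and finite retractive algebras are separated. Under (W), good algebras are retractive.*

**Proof.** The first claim can be checked in each factor, and it is clear for (B) and (F). For (L), the coefficients of the equations generate a left ideal with an idempotent generator $\varepsilon$. If $y_0$ is a solution, $y\mapsto y_0+(1-\varepsilon)(y-y_0)$ retracts onto the solution set.

For the second claim, let $c\ne d$, and let $Y$ be the least solution set containing both. Let $U\subseteq Y$ be a solution set that is minimal subject to $|U|\ge2$. The fibers of a polynomial on $U$ are solution sets, so $U$ is a cell. Let $e$ retract onto $U$. If $e(c)=e(d)$, then $e$ is constant on $Y$, which is impossible.

For the third claim, let $X$ be a nonempty solution set. Let $B\le A^X$ consist of the restricted unary polynomials, and let $b\in B$ be the identity map. Apply Lemma 9. By (S1), $s_b$ maps all tuples of $A$ into $X$. The tuple $b'$ in (S2) is the restriction of a tuple $p$ of polynomials. Hence $y\mapsto s_b(p(y))$ retracts $A$ onto $X$. ∎

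For a cell $U$, let $A|_U$ be the algebra on $U$ whose operations are the restrictions of the polynomials preserving $U$. By the theorem of Pálfy (1984) and the classification of two-element algebras, $A|_U$ is essentially unary or has the polynomials of a vector space, a two-element semilattice, a two-element lattice, or a two-element Boolean algebra (Hobby & McKenzie, 1988, 4.7 and 4.8).

**Lemma 21.** *Every good separated algebra $A$ is standard.*

**Proof.** *Step 1: comparing cells.* Suppose a polynomial $p$ maps a cell $U=e(A)$ nonconstantly into a cell $U'$. We may assume $p=pe$. Take $s$ from Lemma 19, where we may assume $s=es$. Then $sp$ is nonconstant on $U$, and $ps$ is nonconstant on $U'$. Both are permutations, so $p:U\to U'$ has a polynomial inverse.

We can therefore choose cells $U_1,\dots,U_r$ such that every cell is polynomially isomorphic to one of them, and all polynomial maps $U_i\to U_j$ with $i\ne j$ are constant. Changing one argument at a time shows that a polynomial from a product of these cells into $U_j$ depends only on its arguments from $U_j$.

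*Step 2: the decomposition.* Since $A$ is separated, there is an injective polynomial map $\iota:A\to\prod_jU_j^{n_j}$. Lemma 19 gives a polynomial left inverse $s$. By Step 1, the retraction $\iota s$ of $\prod_jU_j^{n_j}$ is a product of retractions $\varepsilon_j$ of the $U_j^{n_j}$. Hence $\iota(A)=\prod_jA_j$, where $A_j$ is the range of $\varepsilon_j$.

Composition with $\iota$ and $s$ identifies the $k$-ary polynomials of $A$ with the products of maps $A_j^k\to A_j$ whose coordinates are operations of $A|_{U_j}$. Discard the trivial factors, fix $j$, and write $U=U_j$.

If $A|_U$ is a Boolean algebra, then $A_j$ has form (B). If it is a vector space, an affine change of coordinates turns $A_j$ into some $U^m$. This has form (L), over a full matrix ring.

*Step 3: excluding semilattices and lattices.* Let $U=\{0,1\}$, with $\wedge$ an operation of $A|_U$. By $(*)$, each coordinate of a retraction acts on $U$ as a meet of variables. Retract $A^3$ onto the subalgebra generated by the diagonal and the three unit vectors. The retraction fixes these vectors and so is the identity on $U^3$. Thus $(1,1,0)$ belongs to the subalgebra. This gives a polynomial with $p(1,0,0)=p(0,1,0)=1$ and $p(0,0,1)=0$, so $A|_U$ is not a semilattice.

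If it is a lattice, the coordinates of retractions act on $U$ as projections. Retracting $A^2$ onto the subalgebra generated by the diagonal and $(0,1)$ then shows that this subalgebra contains $(1,0)$. Thus a polynomial swaps 0 and 1, a contradiction.

*Step 4: unary cells.* Here every operation of $A|_U$ is constant or has the form $\gamma(x_i)$, for $\gamma$ in a permutation group $H$. The range of $\varepsilon_j$ is parametrized by the variables on which $\varepsilon_j$ depends. So we may take $A_j=U^m$, with each output coordinate of a polynomial having one of these two forms. It remains to show that $H$ is trivial.

Suppose it is not. We may assume that $H$ has at most one common fixed point in $U$. Under (W) this holds because the fixed points form a proper subset of the cell $U$ and, if there are any, a polynomial retract by Lemma 20. Under (R), identify all common fixed points; the resulting quotient of $A$ is still good.

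Add two new fixed points to $U$, obtaining $U'$. The coordinate description of a term operation on $U^m$ is unique, so the same descriptions define an algebra in $\mathcal V$ on $(U')^m$. Replacing $A_j$ by this algebra gives an extension of $A$. In it, two elements fixed by the action of $H$ on the $j$-th component can differ in that component. In $A$ they cannot. This is a system with one inequation, contradicting closedness. Hence $A_j$ has form (F). ∎

Under (W), every good algebra is therefore standard. For (R), we use the following facts (Hobby & McKenzie, 1988, 2.8, 2.11, 4.15, and 5.7). For a minimal nonzero congruence $\alpha$ of a finite algebra $A$, there is a polynomial retract $U=e(A)$ such that:

- polynomials into $U$ separate any two distinct $\alpha$-related elements;
- a polynomial $U\to U$ that separates some $\alpha$-related pair is a permutation;
- if $\alpha$ is nonabelian, then $\alpha|_U$ has just one nontrivial class $\{0,1\}$, and $A|_U$ has an operation $\wedge$ with $x\wedge1=1\wedge x=x\wedge x=x$ for all $x$, and $x\wedge0=x$ for $x\ne1$.

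**Lemma 22.** *Under (R), every good algebra $A$ is separated.*

**Proof.** We use induction on $|A|$. The pairs not separated by polynomials into cells form a congruence. It thus suffices to show, for each $\alpha$ as above, that $U$ is a cell. Regard $\alpha$ as a subalgebra of $A^2$, and let $(f,g)$ be a retraction onto it. Then $f,g$ preserve $U$, and $f(x,y)\mathrel\alpha g(x,y)$ for all $x,y$.

*The nonabelian case.* We show that $U=\{0,1\}$. For $t\in U$, put $c=(0,t)$, $d=(1,t)$, $c'=(0,1)$, and $d'=(1,1)$. Let $Q\le(A^2)^2$ be generated by the diagonal and $(c,d)$, and let $(f',g')$ retract onto $Q$. The element $w=f'(c',d')$ lies in $U^2$ and satisfies
$$w\wedge(1,t)=f'(c,d)=c,\qquad w\wedge(0,1)=f'(c',c')=c' .$$
Hence $w=c'$. Likewise $g'(c',d')=d'$, and so $(c',d')\in Q$.

Since $f(c')=0\ne1=f(d')$, it follows that $f(c)\ne f(d)$. But $f(c)=f(d\wedge c')=f(d)\wedge0$, so $f(1,t)=1$. Symmetrically $g(t,1)=1$, and therefore $f(t,1)\in\{0,1\}$. We obtain
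$$t=f(t,t)=f(1,t)\wedge f(t,1)\in\{0,1\}.$$

*The abelian case.* If $\alpha=A^2$, then $U$ is a cell by the second fact. Otherwise $D=A/\alpha$ is good. By induction and Lemmas 21 and 20, it is retractive.

Let $q=qe$ be a polynomial into $U$ that does not permute $U$. It is constant on each $\alpha$-class, and we must show that it is constant. Choose distinct $\alpha$-related $c,d\in U$. Let $\Delta$ be the congruence of the algebra $\alpha$ generated by the pairs $((x,x),(y,y))$ with $x\mathrel\alpha y$. Since $\alpha$ is abelian, the diagonal is a union of $\Delta$-classes. Thus $\alpha/\Delta$ extends $D$, and $b=(c,d)/\Delta$ lies outside $D$.

Choose a polynomial $e'$ of $A$ that induces a retraction of $D$ onto the solution set of $q(y)=q(c)$. Then $q(y)=q(c)\to e'(y)=y$ holds in $D$, and by closedness in $\alpha/\Delta$. It follows that $ee'(b)=b\notin D$, so $ee'(c)\ne ee'(d)$. Hence $ee'$ permutes $U$, and $q(U)=qe'(U)$ lies in one $\alpha$-class. For $x,y\in U$, we conclude that
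$$q(x)=f(qx,qy)=q(f(x,y))=q(g(x,y))=g(qx,qy)=q(y).$$
∎

### A.3 From polynomials to terms

Under either condition, $A=F(2)$ is a generator by Lemma 9(a), and it is standard. Let $x$ be its pair of free generators.

Congruences of a standard algebra are products of congruences of its factors, because a polynomial can select each component from a different argument. No quotient of a factor of form (L) or (F) has form (B): its polynomials are affine or depend on boundedly many arguments. Algebras of form (B) are simple. Hence:

> $(**)$ A homomorphism from a standard algebra onto an algebra of form (B) is a projection onto a factor of form (B), followed by an isomorphism.

*A factor $S$ of $A$ of form (B) has no proper subalgebra.* The algebra $A\times S$ is standard. By $(**)$, its projection onto $S$ is one of its factor projections. The kernel of its projection onto $A$ is then total on this factor and zero on the others. So every congruence of $A\times S$ has the form $\theta_1\times\theta_2$.

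Let $S_0\le S$. Since $A\times S_0$ is closed, some retraction $A\times S\to A\times S_0$ separates two elements with the same first coordinate. Its kernel has $\theta_2=0$ because $S$ is simple, and $\theta_1=0$ because it fixes $A\times S_0$. Thus it is injective, and $S_0=S$.

*Removing parameters.* Write a polynomial of $A$ as a term $p(x,y)$. Every assignment of $x$ in a factor $S$ of form (B) defines a homomorphism of $A$ onto $S$. By $(**)$, if the polynomial is the discriminator, or a fixed projection, on all factors of form (B), then so is the term for all values of $x$.

Next, suppose the polynomial satisfies $p(x,y_1,\dots,y_1)=y_1$ on $A$. As $A$ is closed in $F(3)$, this is an identity of $\mathcal V$. On factors of form (L) or (F), the explicit form of the operations then shows that $p$ does not depend on $x$.

Let $A_1,\dots,A_r$ be the factors of form (L) or (F). Apply both observations to the polynomial that returns $y_0$ on the factors of form (B) and $y_j$ on $A_j$. This shows that $\mathcal V$ is the product of the varieties generated by the $A_j$ and the variety $\mathcal V_0$ generated by the factors of form (B), if there are any.

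By the first observation, $\mathcal V_0$ is Boolean. If $A_j$ has form (L), extend $y_1-y_2+y_3$ and $\lambda y_1+(1-\lambda)y_2$ by projections on the other factors. By the second observation these are term operations of $A_j$, so its variety is linear. If $A_j$ has form (F), a term inducing a polynomial without constant coordinates takes every output coordinate from $y$, and so does not depend on $x$. Its variety is therefore free, with $X_0$ the set of constants occurring in the basic operations.

This proves the claim for (W). Finally, assume (R). A linear or free base contains a finite nontrivial algebra $N$ with a one-element subalgebra $\{0\}$. In the linear case, take the square of the generating algebra modulo its diagonal. In the free case, take a two-element set with all constants equal. If another factor had a finite nontrivial member $C$, retractions $C\times N\to C\times\{0\}$ would not separate points. So the product has only one factor. This proves Theorem 7. ∎

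### A.4 Proof of Theorem 18

By Post (1941), the connectives all preserve 0, all preserve 1, or are all monotone. Add $\{\wedge,\vee,\setminus,0\}$, $\{\wedge,\vee,\to,1\}$, or $\{\wedge,\vee,0,1\}$, respectively, as symbols of $E$. The variety $\mathcal V'$ generated by this expansion of $\{0,1\}$ is locally finite and finitely axiomatizable. In the three cases, let $o(z,x)$ say that $z\le x$, that $x\le z$, or that $z$ has a complement.

Every finite nontrivial $D_0\in\mathcal V'$ is a retract of a finite $D_1\in\mathcal V'$ containing an element $z^*\notin D_0$ for which $o(z^*,x)$ fails for all $x\in D_0$. In the first two cases, take $D_0\times\{0,1\}$. In the third, take the product of $D_0$ and the three-element chain, and embed $D_0$ using a homomorphism to $\{0,1\}$.

Fix a two-counter machine for which it is undecidable whether $(q_0,n,0)$ reaches $(q_h,0,0)$ (Minsky, 1967). Introduce constants for its states and for the counter value zero, a successor symbol $\sigma$, and four-place symbols $h,p$. Transitions are pairs $c\Rightarrow c'$ of triples of terms, such as $(q,\sigma(y),z)\Rightarrow(q',y,z)$. Let $c_h$ be the halting triple. The logic $E$ extends $\mathcal V'$ by $p(c_h,x)=x$ and, for each transition, by the rule
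$$o(h(c,x),x)\ \text{ and }\ p(c',x)=x\quad\to\quad p(c,x)=x .$$
In the third case, the complement is an additional variable of the rule. The rules are replaced by identities using Lemma 11(b).

*The fusion is undecidable.* Conjunction is shared, so both components of the fusion have the same order. Thus $o(z,\tau)$ always holds, where $\tau$ is the Boolean bottom in the second case and the Boolean top otherwise. If a configuration $c$ reaches $c_h$, the fusion therefore proves $p(c,\tau)=\tau$.

Conversely, take an infinite Boolean algebra with distinct state constants and an injective $\sigma$ that omits the counter value zero. Let $p(c,x)=x$ hold exactly when $c$ reaches $c_h$. This expands to a model of the fusion. It refutes the equation for all other configurations and also shows that $E$ is a logic.

*$R(E)$ is decidable.* Since $E$ is finitely axiomatized, it suffices to make every countermodel $D$ finite. Let $D_0$ be the $\mathcal V'$-subalgebra generated by the constants and the values of all subterms of the input. For each subterm beginning with a symbol $g$, include also the values of the subterms of the corresponding rule instance.

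On $D_1$, let $\sigma,h,p$ keep their values when the arguments and the value lie in $D_0$. Put $p(c,x)=x$ for $x\notin D_0$, and let all remaining values be $z^*$. The axiom $p(c_h,x)=x$ holds.

Suppose the premises of a rule hold in $D_1$. If $x\notin D_0$, so does the conclusion. If $x\in D_0$, neither $h(c,x)$ nor $p(c',x)$ is $z^*$. Hence all their subterms lie in $D_0$ and are evaluated as in $D$. The retraction shows that $o$ holds in $D_0$. The conclusion therefore holds in $D$, and so in $D_1$.

Finally, the values of the symbols $g$ needed for the input agree with those prescribed in $D_1$, because the relevant rule instances were retained. Completing them gives a finite countermodel. ∎
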